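# The Lower Satisfiability Bound in Bounded-Parameter Markov Decision Processes with Fixed Unknown Probabilities Is Highly Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best probability with which a controller can guarantee an ω-regular property in a labelled bounded-parameter Markov decision process (BMDP). The transition probabilities are unknown but constant, and the controller may use memory and randomization. We show that approximating this probability within some small absolute constant is $\Sigma^1_1$-hard, already for the property "every request is eventually granted". For every $0<\varepsilon<1/2$, there is also a formula of linear temporal logic for which it is $\Sigma^1_1$-hard to distinguish probability at least $1-\varepsilon$ from probability at most $\varepsilon$. For this formula, some finite BMDP has a controller guaranteeing $1-\varepsilon$, although no computable or even hyperarithmetical controller guarantees more than $\varepsilon$. Our BMDP use the interval $[0,1]$, so uncertain transitions may have probability zero. The main idea is to read the logarithms of the unknown probabilities as real variables, and a controller as an approximate solution of an infinite linear program.

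## I. Introduction

A *bounded-parameter Markov decision process* (BMDP) [2] gives an interval, rather than a number, for each transition probability. Under the *adversarial* interpretation, an environment selects new probabilities at every step. Under the *uncertain* interpretation, there is one true Markov decision process (MDP), and the controller is not told which. The latter is the situation of a designer who has measured a system with limited precision and needs one controller that works for all remaining candidates.

Requirements on such systems are commonly *ω-regular* properties of the sequence of state labels, often written in linear temporal logic (LTL). The usual way to handle them is to translate them into an automaton and analyse its product with the system.

In [1], Weininger, Meggendorfer and Křetínský solve this product by a reduction to stochastic games, answering a question of Dutreix and Coogan [3]. This determines the lower bound, that is, the best probability that a controller can guarantee, under the adversarial interpretation. Their appendix points out that the two interpretations differ for labelled systems. The product lets the probabilities depend on the automaton state, which those of a fixed system cannot do. Thus the question remains how to compute the lower bound, and a controller approaching it, under the uncertain interpretation.

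In this paper, we show that both tasks are impossible in a strong sense when intervals may contain zero.

- Approximating the lower bound within some constant is $\Sigma^1_1$-hard for the response property $\mathbf G(\mathit{req}\to\mathbf F\mathit{grant})$ (Theorem 1).
- With larger fixed LTL formulae, hardness holds for the gap between $\varepsilon$ and $1-\varepsilon$ (Theorem 2).
- For these formulae, a controller guaranteeing $1-\varepsilon$ may exist while no hyperarithmetical controller guarantees more than $\varepsilon$ (Corollary 1).

Ordinary undecidability would leave room for a value iteration without a stopping criterion, for a complete system of certificates, or for a search through increasingly complex controllers. These results exclude all three.

The main idea is as follows. By waiting for a rare transition, a controller learns the logarithm of its probability up to bounded noise. Its decisions therefore define functions of real variables, and the BMDP can impose linear inequalities on these functions. A test based on Cantor sets lets us impose such inequalities on any recursively enumerable set of integer tuples. We use them to make the controller describe an almost additive measure on a space of sequences. Liveness then forces most of the mass onto infinite branches of a given tree.

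**Further related work.** Recent algorithms for the adversarial interpretation appear in [4], [5]. Without a controller, LTL model checking is decidable under the uncertain interpretation [6]. With finitely many candidate MDP, values of parity objectives can be approximated [7], [8].

Closest to our result, Suilen and Pérez [9] prove that exact thresholds are co-r.e.-complete for discounted rewards when the fixed unknown probabilities are coupled across states. Their values remain approximable. Reachability values of partially observable MDP cannot be approximated [10], but they are limits of computable finite-horizon values. Our models are fully observable and have independent intervals at each state.

Comparing numbers by a race between rare events goes back to Freivalds [11]. Our Cantor set test is inspired by proofs of relative property (T) [12], although it uses no result of that theory. We also rely on the classical theorems stated in Section II-C.

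**Organization of the paper.** Section II fixes notation and Section III states the problem. Section IV gives the reduction, Section V derives its consequences, and Section VI concludes.

## II. Preliminaries

We let $\mathbb N$ contain $0$. All norms are maximum norms, and logarithms have base 2.

### A. Bounded-parameter Markov decision processes

**Definition 1.** A *labelled BMDP* $\mathfrak M$ has finitely many states, an initial state, and a label for each state. Each state has a finite non-empty set of actions. Each action assigns a closed interval with rational endpoints to each successor. An MDP $M$ is *consistent* with $\mathfrak M$, written $M\in\mathfrak M$, if it arises by choosing for each action one distribution within these intervals.

A *policy* $\sigma$ maps finite histories to distributions over the available actions. We write $\Pr^\sigma_M[\varphi]$ for the probability that the label sequence satisfies $\varphi$. Our main property is

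$$\mathsf{Resp}=\mathbf G(\mathit{req}\to\mathbf F\mathit{grant})$$

over the labels *req*, *grant* and *idle*. States are labelled *idle* unless stated otherwise.

### B. Computability

Let $L_e$ be the $e$-th recursively enumerable (r.e.) set of finite sequences over $\mathbb N$. The set

$$\mathcal I=\{e:\text{some }x\in\mathbb N^{\mathbb N}\text{ has no prefix in }L_e\}$$

is $\Sigma^1_1$-complete, and hence not $\Pi^1_1$ [13, Ch. 16]. A set is *hyperarithmetical* if it is both $\Sigma^1_1$ and $\Pi^1_1$. This includes all decidable and all arithmetical sets. By a theorem of Kleene, $\Pi^1_1$ is closed under existential quantification over hyperarithmetical objects [14, 4D.3]. We code a policy by the rational lower cuts of its action probabilities.

### C. Three classical theorems

**Kalton–Roberts [15].** Let $F$ be a real function on an algebra of sets. Suppose that $F(\emptyset)=0$ and $|F(B)+F(B')-F(B\cup B')|\le\varepsilon$ for all disjoint $B,B'$. Then some finitely additive real function $\mu$ satisfies $|F-\mu|\le45\varepsilon$ everywhere.

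**Davis–Putnam–Robinson–Matiyasevich (DPRM) [16].** Every r.e. relation on $\mathbb N$ is a projection of the set of natural zeros of an integer polynomial.

By naming intermediate results and using $2xy=(x+y)^2-x^2-y^2$, we may replace the polynomial by finitely many integer linear equations in $1,N_1,\dots,N_m,N_1^2,\dots,N_m^2$.

**Hoffman [17].** For every matrix $A$ there is a constant $c$ with the following property. If the polyhedron $\{z:Az\le\kappa\}$ is non-empty, then any point violating each inequality by at most $\eta$ is within distance $c\eta$ of it.

## III. Problem Statement

A policy *guarantees* $p$ if $\Pr^\sigma_M[\varphi]\ge p$ for all $M\in\mathfrak M$. We are interested in the lower bound

$$\operatorname{val}(\mathfrak M,\varphi)=\sup_\sigma\inf_{M\in\mathfrak M}\Pr\nolimits^\sigma_M[\varphi].$$

This is problem (ii) of [1], posed for the labelled system instead of its product with an automaton.

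Consider the following example, which we call a *checker*. It has two entrance states, labelled *grant* and *req*. Both lead to a state whose only action has two transitions with interval $[0,1]$. The first, whose actual probability we call $\theta$, leads to a sink. The second leads to a fair random choice between fresh *grant* and *req* states, followed by the sink.

A run satisfies $\mathsf{Resp}$ exactly if its last non-idle label is *grant*. If the *grant* entrance is used with probability $(1+w)/2$, this happens with probability

$$\tfrac12+\tfrac12\theta w.\tag{1}$$

For $w=0$ the lower bound is $1/2$, whereas an adversary who sees the entrance can enforce $1/4$. Since $\theta$ cannot depend on the history, a checker tests whether $w\ge0$ holds *on average* over all histories leading to it.

## IV. Solution Approach

In this section we prove our main result.

**Theorem 1.** *There are a rational $\delta>0$ and a computable sequence of labelled BMDP $\mathfrak M_e$ such that:*

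1. *if $e\in\mathcal I$, some policy guarantees $\frac12-\frac\delta2$ for $\mathsf{Resp}$;*
2. *if $e\notin\mathcal I$, then $\operatorname{val}(\mathfrak M_e,\mathsf{Resp})\le\frac12-\delta$.*

*Every interval is a point or $[0,1]$, and the $\mathfrak M_e$ differ only in their point intervals.*

We first express membership in $\mathcal I$ by an r.e. family of linear inequalities. We then replace this family by finitely many rules over real variables, and finally implement the rules in a BMDP. Each step must tolerate an error independent of $e$.

### A. From infinite sequences to linear inequalities

Consider the compact space $X=(\mathbb N\cup\{\infty\})^{\mathbb N}$. Its clopen sets are the finite Boolean combinations of the sets $\{x:x_i=j\}$ with $i,j\in\mathbb N$. Enumerate them effectively, without repetition, as $B_0,B_1,\dots$. Let $O_e\subseteq X$ be the open set of sequences with a prefix in $L_e$, and put

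$$Q_{k,s}=\{x:x_i\le s\text{ for all }i<k\}.$$

Let $R\subseteq\mathbb N^7$ consist of the tuples $(e,a,b,c,h,k,s)$ such that

$$\mathbf 1_{B_a}+\mathbf 1_{B_b}=\mathbf 1_{B_c}\text{ outside }O_e,\qquad B_h=Q_{k,s}.$$

By compactness, a clopen subset of $O_e$ is covered by finitely many of its defining cylinders. Hence $R$ is r.e.

For fixed $e$, we seek $F:\mathbb N\to[0,1]$ and $G:\mathbb N^2\to[0,1]$ such that all tuples $(e,a,b,c,h,k,s)\in R$ satisfy

$$\pm\big(F(a)+F(b)-F(c)\big)\ge-\varepsilon,\qquad F(h)-G(k,s)\ge-\varepsilon.\tag{2}$$

**Lemma 1.**

1. *If $e\in\mathcal I$, then (2) has a solution with $\varepsilon=0$ such that, for each $k$, $G(k,s)=1$ for all large $s$.*
2. *If (2) has a solution with $\varepsilon=1/100$ and $\liminf_sG(k,s)\ge1-\varepsilon$ for all $k$, then $e\in\mathcal I$.*

*Proof.* For the first claim, take $x\in\mathbb N^{\mathbb N}\setminus O_e$ and put $F(a)=\mathbf 1_{B_a}(x)$ and $G(k,s)=\mathbf 1_{Q_{k,s}}(x)$.

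For the second, regard $F$ as a function on clopen sets and reset $F(\emptyset)$ to $0$. The Kalton–Roberts theorem gives an additive $\mu$ within $45\varepsilon$ of $F$. Since $\mu$ is bounded and $X$ is compact, it extends to a finite signed Borel measure. Continuity from below and then from above gives

$$\mu(\mathbb N^{\mathbb N})=\lim_k\lim_s\mu(Q_{k,s})\ge1-47\varepsilon.$$

If $B_a\subseteq O_e$, then (2) with $a=b=c$ gives $F(a)\le\varepsilon$, so $\mu(B_a)\le46\varepsilon$. By regularity, every Borel subset of $O_e$ can be approximated in $|\mu|$ by clopen subsets of $O_e$, and thus obeys the same bound. As $1-47\varepsilon>46\varepsilon$, we conclude that $\mathbb N^{\mathbb N}\not\subseteq O_e$. ∎

### B. Certifying squares

A BMDP will only be able to check linear conditions on real numbers. To describe $R$, we also need integers and their squares. We obtain them from membership in a Cantor set.

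Let $\beta$ be a large integer and $\lambda=1/\beta$. Define a linear map on $\mathbb R^7$, of norm $4\lambda$, by

$$\Lambda x=\lambda\,(x_1,\ x_2,\ x_3,\ \lambda x_4,\ x_5,\ x_5+x_6,\ x_5+2x_6+x_7).$$

For $v,x\in\mathbb R^7$, put

$$C(v)=\Big\{\sum_{k\ge0}\xi_k\Lambda^kv:\xi_k\in\{-1,1\}\Big\},\qquad \operatorname{err}_v(x)=\operatorname{dist}(x,C(v)).$$

We call the $\xi_k$ *digits* and $\operatorname{err}_v(x)$ the *error* of $x$. The error is Lipschitz in $(v,x)$. Since $\pm v+\Lambda C(v)\subseteq C(v)$, we have

$$x=\pm v+\Lambda\tilde x\quad\Longrightarrow\quad\operatorname{err}_v(\tilde x)\ge2\operatorname{err}_v(x).\tag{3}$$

Let $\Omega=\{-1,1\}^8$. A family $(x_r)_{r\in\Omega}$ in $\mathbb R^7$ is *linear* if $r\mapsto x_r$ is the restriction of a linear map. The next lemma shows that a large error in such a family is never isolated.

**Lemma 2.** *There is an absolute integer constant $\Gamma$ such that the following holds for all large $\beta$. For every $v$ and every linear family, there are orthogonal $r,t\in\Omega$ such that $x_r$ and $x_t$ both have error at least $1/\Gamma$ times the largest error in the family.*

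*Proof.* Let $Z\subseteq\Omega$ consist of 224 indices with smallest errors, and let $E$ be the largest error on $Z$. At least 33 indices have error at least $E$. The rows of the $8\times8$ Sylvester–Hadamard matrix form a subgroup of $\Omega$ under coordinatewise multiplication. Each of its 32 cosets consists of pairwise orthogonal vectors. Hence two orthogonal indices have error at least $E$. It remains to show that all errors are $O(E)$.

A polynomial of degree at most two that is not identically zero on $\Omega$ is non-zero on at least a quarter of $\Omega$. To see this, take a monomial of maximal degree in its multilinear form and fix all other variables arbitrarily. Thus a polynomial of degree at most two that vanishes on $Z$ vanishes on $\Omega$.

In particular, $Z$ contains a basis $r_1,\dots,r_8$ of $\mathbb R^8$. Put $\Gamma_0=8\cdot8!$. By Cramer's rule, the coordinates of any $r\in\Omega$ in this basis have absolute sum at most $\Gamma_0$ and a common denominator at most $\Gamma_0$.

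For $r\in Z$, let $\xi_k(r)$ be the digits of a point of $C(v)$ nearest to $x_r$. Define $d_k\in\mathbb R^8$ by $r_i\cdot d_k=\xi_k(r_i)$ for $i\le8$. By linearity,

$$\Big\|x_r-\sum_k(r\cdot d_k)\Lambda^kv\Big\|\le\Gamma_0E\qquad(r\in\Omega).\tag{4}$$

Let $k_0$ be the least $k$ with $r\cdot d_k\ne\xi_k(r)$ for some $r\in Z$. If there is none, put $k_0=\infty$ and read $\Lambda^{k_0}v$ as $0$. Otherwise, for this $r$,

$$\Big\|\sum_{k\ge k_0}\big(r\cdot d_k-\xi_k(r)\big)\Lambda^kv\Big\|\le(\Gamma_0+1)E.$$

The first coefficient has absolute value at least $1/\Gamma_0$, and all have absolute value at most $\Gamma_0+1$. For large $\beta$, the left side is therefore at least $\|\Lambda^{k_0}v\|/(2\Gamma_0)$. So $\|\Lambda^{k_0}v\|=O(E)$.

For $k<k_0$, the polynomial $(r\cdot d_k)^2-1$ vanishes on $Z$, hence on $\Omega$. Thus, for every $r\in\Omega$, the series in (4) has digits $\pm1$ before position $k_0$. Replacing its remaining coefficients by $1$ moves it by $O(E)$ and produces a point of $C(v)$. ∎

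We apply Cantor sets to pairs of vectors of the form

$$v=(y'',y',y,y'',p,0,0),\qquad\Delta=(y',y,1,y,D,U,V),\qquad D\ge y.\tag{5}$$

Note that $\Lambda^kv=\lambda^k(y'',y',y,\lambda^ky'',p,kp,k^2p)$. For $N\in\mathbb N$ and $D\ge\beta^N$, the values

$$(y,y',y'',p,U,V)=(\beta^N,\beta^{2N},\beta^{3N},D\beta^N,DN,DN^2)\tag{6}$$

give $\Delta=\Lambda^Nv$. The following is an approximate converse.

**Lemma 3.** *Let $\beta$ be large, let $v,\Delta$ satisfy (5), and suppose that $\|\Delta-\sum_k\zeta_k\Lambda^kv\|\le\lambda$ with all $\zeta_k\in\{-1,0,1\}$. Then some $N\in\mathbb N$ satisfies*

$$\tfrac12\beta^N\le y\le2\beta^N,\qquad U/D=N+O(\lambda),\qquad V/D=N^2+O(\lambda),$$

*with absolute implied constants.*

*Proof.* Put $\gamma=\sum_k\zeta_k\lambda^k$ and $\gamma'=\sum_k\zeta_k\lambda^{2k}$. The first four coordinates give

$$y\gamma=1+O(\lambda),\qquad y''\gamma^2=y+O(\lambda),\qquad y''\gamma'=y+O(\lambda).$$

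So there is a least $N$ with $\zeta_N\ne0$, and $|y|=\beta^N(1+O(\lambda))$. Write $\gamma=\zeta_N\lambda^N(1+\tau)$ and $\gamma'=\zeta_N\lambda^{2N}(1+\tau')$, where $\tau,\tau'=O(\lambda)$. Dividing the last two estimates gives

$$\zeta_N\frac{1+\tau'}{(1+\tau)^2}=1+O(\lambda^{N+1}).$$

Hence $\zeta_N=1$, $y>0$, and $2\tau+\tau^2-\tau'=O(\lambda^{N+1})$. If the next non-zero digit is $\zeta_{N+j}$, the last expression has absolute value $2\lambda^j(1+O(\lambda))$. Therefore $j>N$.

The fifth coordinate gives $|p|\lambda^N=O(D)$. Moreover, $1+N^2\le\beta^N\le2D$. Using the fifth and seventh coordinates,

$$|V-N^2D|\le|p|\lambda^N\sum_{j>N}(2Nj+j^2)\lambda^j+(1+N^2)\lambda=O(\lambda D),$$

because $2Nj+j^2\le3j^2$ in the sum. The same calculation, with $j$ in place of $2Nj+j^2$, bounds $|U-ND|$. ∎

### C. Rule systems

**Definition 2.** A *rule system* has finitely many unknown functions from Euclidean spaces to $[0,1]$, including a distinguished function $g$ of two variables. It has finitely many *rules*

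$$\text{for all real vectors }z\text{ with }Az\le\kappa:\qquad c_0+\sum_ic_if_i(z^{(i)})\ge0.$$

Here $A$ and $\kappa$ are integral and define a non-empty polyhedron, the $c_i$ are rational, the $f_i$ are unknowns, and the $z^{(i)}$ are tuples of coordinates of $z$.

A *strong solution* consists of Lipschitz functions satisfying all rules, such that $g(y,s)=1$ whenever $s\ge b(|y|)$, for some non-decreasing function $b$.

A *weak $\varepsilon$-solution* consists of Borel functions satisfying all rules with right side $-\varepsilon$, such that $\liminf_{s\to\infty}g(y,s)\ge1-\varepsilon$ for all $y$.

Intuitively, we let $z$ contain a claimed certificate for a tuple of $R$, and add a correction term to (2). A suitable choice of an extra unknown makes this term large on all false certificates. On a suitable random true certificate, its expectation is zero for every choice of that unknown.

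**Lemma 4.** *There are rule systems $S_e$, computable from $e$ and differing only in the vectors $\kappa$, such that:*

1. *if $e\in\mathcal I$, then $S_e$ has a strong solution with Lipschitz constant independent of $e$;*
2. *if $e\notin\mathcal I$, then $S_e$ has no weak $1/100$-solution.*

*Proof.* Fix DPRM equations for $R$ in $1,N_i,N_i^2$ ($i\le m$), where $(N_1,\dots,N_7)$ is the tuple in $R$. Choose $\beta$ large enough for Lemmas 2 and 3, and so that the errors $O(\lambda)$ of Lemma 3 change each equation by less than $1$.

The unknowns are $f$, $g$ and $\psi$, with domains $\mathbb R$, $\mathbb R^2$ and $(\mathbb R^7)^3$. We impose the following conditions on real variables.

- For each $i\le m$, there are $v_i,\Delta_i$ as in (5). Their entries $y_i,U_i,V_i,\dots$ are separate, except for a common $D$.
- The DPRM equations hold with $D,U_i,V_i$ in place of $1,N_i,N_i^2$, and $y_1=\beta^e$.
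- For each $i$, there are two linear families associated with $v_i$. Their members at the index $\mathbf 1=(1,\dots,1)$ differ by $\pm2\Delta_i$.
- Each member $x_r$ of a family associated with $v_i$ has a companion $\tilde x_r$ with $x_r=\pm v_i+\Lambda\tilde x_r$.

Each of the finitely many choices of signs defines a polyhedron. It is non-empty: $R$ contains a tuple starting with $e$, so (6) satisfies the first two conditions, and the last two can always be met since $\Lambda$ is invertible.

Define

$$\Psi=\sum\big(\psi(v_i,\tilde x_r,x_t)-\psi(v_i,x_r,x_t)\big),$$

where the sum ranges over all $2m$ families and all ordered orthogonal pairs $r,t\in\Omega$. On each polyhedron we impose three rules:

$$\begin{aligned}\pm\big(f(y_2)+f(y_3)-f(y_4)\big)+24\Gamma^2\Psi&\ge0,\\ f(y_5)-g(y_6,y_7)+24\Gamma^2\Psi&\ge0.\end{aligned}\tag{7}$$

*Claim 1.* Take $F,G$ from Lemma 1 and extend them by linear and bilinear interpolation. Let $\iota:\mathbb R\to[0,\infty)$ be non-decreasing, Lipschitz, and equal to $N$ on $[\beta^N/2,2\beta^N]$ for each $N$. Put $f(y)=F(\iota(y))$, $g(y,s)=G(\iota(y),\iota(s))$, and

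$$\psi(v,x,x')=\frac{\operatorname{err}_v(x)}{\operatorname{err}_v(x)+\operatorname{err}_v(x')+\lambda}.$$

These functions are Lipschitz uniformly in $e$. A bound $b$ for $g$ exists because a bounded range of $y$ involves only finitely many $k$. By (3), every summand of $\Psi$ is non-negative.

Suppose that some family has largest error $E>\lambda$. Choose $r,t$ by Lemma 2, and put $u=\operatorname{err}_{v_i}(x_r)$ and $u'=\operatorname{err}_{v_i}(x_t)+\lambda$. Then $E/\Gamma\le u\le E$ and $E/\Gamma\le u'\le2E$. By (3),

$$\Psi\ge\frac{2u}{2u+u'}-\frac u{u+u'}=\frac{uu'}{(2u+u')(u+u')}\ge\frac1{12\Gamma^2}.$$

The remaining terms of each rule sum to at least $-2$, so (7) holds.

Otherwise, all family members have error at most $\lambda$. Then $\Delta_i$ is within $\lambda$ of half the difference of two points of $C(v_i)$, and Lemma 3 supplies natural numbers $N_i$. They satisfy the DPRM equations with error less than $1$, hence exactly. Also $N_1=e$. Now (7) follows from (2) and $\Psi\ge0$.

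*Claim 2.* Suppose that $f,g,\psi$ form a weak $\varepsilon$-solution with $\varepsilon=1/100$. Take any tuple of $R$ starting with $e$ and extend it to a solution $N_1,\dots,N_m$ of the DPRM equations. Use the values (6), with $D=\max_i\beta^{N_i}$.

For each $i$, draw $d_0,d_1,\dots$ independently and uniformly from the 16 signed standard basis vectors of $\mathbb R^8$. Define the first family and its companions by

$$x_r=\sum_k(r\cdot d_k)\Lambda^kv_i,\qquad\tilde x_r=\sum_k(r\cdot d_{k+1})\Lambda^kv_i.$$

Define the second family in the same way after negating $d_{N_i}$. It has the same distribution as the first. The two members at $\mathbf 1$ differ by $\pm2\Lambda^{N_i}v_i=\pm2\Delta_i$. Thus every outcome lies in one of our polyhedra.

For orthogonal $r,t$, the pair $(r\cdot d_k,t\cdot d_k)$ is uniform on $\{-1,1\}^2$. So $x_r$ and $x_t$ have independent uniform digit sequences, and $(\tilde x_r,x_t)$ has the same distribution as $(x_r,x_t)$. Hence $\mathbb E\Psi=0$.

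Taking expectations in (7) shows that $F(a)=f(\beta^a)$ and $G(k,s)=g(\beta^k,\beta^s)$ satisfy (2). They also satisfy the limit condition of Lemma 1, so $e\in\mathcal I$. ∎

### D. Constructing the BMDP

**Normal form.** We transform $S_e$ so that:

- all rules use the same variables $z_1,\dots,z_d$;
- the variables are partitioned into *blocks*, one per unknown, and each unknown is applied only to its own block;
- each matrix has non-zero rows with entries in $\{-1,0,1\}$;
- each rule satisfies $\sum_{i\ge0}|c_i|\le1$.

To do so, give each unknown a fresh block. Replace each of its occurrences by a new unknown with a fresh block, equated in that rule to the old arguments. Add two rules stating that the new and old unknown agree whenever their blocks agree. Express integer multiples as signed sums of fresh copies of a variable, collect all leftover variables in the block of a dummy unknown, and rescale the rules.

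Strong solutions are preserved. A weak $\varepsilon$-solution of the normal form yields a weak $O(\varepsilon)$-solution of $S_e$.

Let $H$ and $K\ge2H$ be positive integers, chosen below, and put $\eta=2^{-H}+H/K$. From now on, implied constants are independent of $e,H,K$, the policy and the consistent MDP.

**Coins.** A *coin* is a state whose only action leads to a heads state or a tails state. Each $z_i$ has two *variable coins*, with intervals $[0,1]$ and actual heads probabilities $p_i^+,p_i^-$. We call a consistent MDP *proper* if all these probabilities are positive. It then encodes the point

$$z_i=\frac1K\log\frac{p_i^+}{p_i^-}.$$

One further coin with intervals $[0,1]$, the *timer*, has heads probability $q$. We also use *fixed coins*, whose heads probabilities are known and positive. Write $(y,s)$ for the block of $g$, and order the variable coins so that the two coins of $s$ come last.

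**Modes.** The initial state chooses uniformly among $n$ procedures, called *modes*. Each has its own final states, called *terminals*.

Some modes are *races* between two lists of coins. A race starts with the first list and tosses its coins in order. On tails, it moves to the start of the other list. If an entire list shows heads, it stops, in the terminal *alarm* for the first list and in another terminal for the second. If the lists succeed with probabilities $P_1>0$ and $P_2$, the alarm probability is $P_1/(P_1+P_2-P_1P_2)$. It is thus at most $P_1/P_2$, and at least $1/2$ if $P_1\ge P_2$.

The modes are as follows.

1. *Reading block $i$.* Toss each coin of the block, in order, until it shows heads. The controller then chooses between terminals $\mathit{zero}_i$ and $\mathit{one}_i$.

2. *A race for each row $a\cdot z\le\kappa$ of each rule.* The first list contains $p_i^+$ if $a_i=1$ and $p_i^-$ if $a_i=-1$. The second contains the other coins of these variables. Both follow the coin order and end with a fixed coin, of probability $2^{-H-K\max(\kappa,0)}$ and $2^{-K\max(-\kappa,0)}$, respectively. In a proper MDP,
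$$P_1/P_2=2^{K(a\cdot z-\kappa)-H}.\tag{8}$$

3. *Waiting.* Read the two coins of $y$ as in mode 1. Then enter a loop in which the controller either moves to the terminal *quit* or tosses the timer. Heads leads to another terminal, and tails returns to the choice.

4. *The timer race.* The first list is $p_s^-$ followed by a fixed coin of probability $2^{-H}$. The second is the timer followed by $p_s^+$. We write $\mathit{alarm}_*$ for its alarm. In a proper MDP,
$$P_2/P_1=q\,2^{Ks+H}.\tag{9}$$

**Tripwires.** Each uncertain coin must be a single state, although several modes use it. It occurs at most once in the description of each mode. At its heads and tails states, we therefore let the controller name any mode that uses the coin, and continue as that mode prescribes.

To detect a false answer, each such action for a mode $\nu$ first leads to its own *tripwire* state. A tripwire has two transitions with interval $[0,1]$. One continues the mode, and the other leads to a terminal $\mathit{kill}_\nu$. The initial entry into $\nu$ also passes through a tripwire of $\nu$.

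A tripwire is *disarmed* if its probability of killing is zero. A run *switches* if it visits a tripwire of a mode other than its initial one.

**Labels.** Variable coins are labelled *grant*, and the choice state of the waiting loop is labelled *req*. Consider a run that reaches no terminal. Either it tosses variable coins infinitely often and satisfies $\mathsf{Resp}$, or it eventually stays in the waiting loop and violates it. Let $\alpha$ and $\rho$ be the probabilities of these two events.

**Tests.** A *test* is a function from terminals to $[-1,1]$. Write $[t]$ for the indicator of terminal $t$. We use the following tests.

- For each rule, with the last sum ranging over the races of that rule:
$$w=\frac1{3n^2}\Big(c_0+n\sum_ic_i[\mathit{one}_i]+2n\sum[\mathit{alarm}]\Big).\tag{T1}$$
- For the limit condition on $g$:
$$w=\frac1{3n}\big([\mathit{one}_g]-[\mathit{quit}]+2[\mathit{alarm}_*]\big).\tag{T2}$$
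- For each mode $\nu$:
$$w=\frac1n-[\mathit{kill}_\nu].\tag{T3}$$

In (T1) and (T2), we override the value at every kill terminal by $1$. Their other values have absolute value at most $1/n$.

Let $w_1,\dots,w_J$ be all the tests, and give each one checker. From a terminal $t$, the run chooses $j$ uniformly and enters checker $j$, using the *grant* entrance with probability $(1+w_j(t))/2$. This completes $\mathfrak M_e$.

Put $\langle w\rangle=\sum_t\Pr[\text{reach }t]\,w(t)$, and let $\theta_j$ be the unknown probability in checker $j$. By (1),

$$\Pr[\mathsf{Resp}]=\frac12+\frac{\alpha-\rho}2+\frac1{2J}\sum_j\theta_j\langle w_j\rangle.\tag{10}$$

None of $\alpha$, $\rho$ and $\langle w_j\rangle$ depends on the $\theta_j$. We abbreviate $\pi(t)=n\Pr[\text{reach }t]$.

### E. Correctness

**Lemma 5.** *If $e\in\mathcal I$, some policy guarantees $\frac12-O(\eta)$ and has $\rho=0$ in every consistent MDP.*

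*Proof.* Take a strong solution $(f_i)$ with bound $b$. Our policy never switches. If the coins of a variable first show heads after $T^+$ and $T^-$ tosses, it estimates the variable by $\hat z=K^{-1}\log(T^-/T^+)$. After reading block $i$, it chooses $\mathit{one}_i$ with probability $f_i(\hat z^{(i)})$. In the waiting loop, it quits after $\lceil2^{Kb(|\hat y|+1)+2H}\rceil$ unsuccessful tosses. Thus $\rho=0$.

By (10), it suffices to show $\alpha+\langle w\rangle\ge-O(\eta)$ for every test. This quantity is the expectation of $w$ when non-termination is given the value $1$. For (T3), it is at least $1/n-\Pr[\mathit{kill}_\nu]\ge0$.

For (T1) and (T2), a tripwire can only replace an outcome by one of maximal value. So we may assume that all tripwires are disarmed. If a variable coin has probability zero, its reading mode never terminates. Then $\alpha\ge1/n$ and $\langle w\rangle\ge-1/n$, as required.

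It remains to treat proper MDP, in which all modes terminate almost surely. A geometric waiting time with parameter $p$ lies in $[2^{-H}/p,2^H/p]$ except with probability at most $2\cdot2^{-H}$, by the union bound and Markov's inequality. Hence all estimates are accurate within $2H/K\le1$ except with probability $O(\eta)$. By the Lipschitz bound,

$$\pi(\mathit{one}_i)=f_i(z^{(i)})+O(\eta).$$

Consider (T1). If $z$ violates a row of the rule by at least $H/K$, then (8) gives $2\pi(\mathit{alarm})\ge1$, which outweighs all negative terms. Otherwise, Hoffman's theorem places $z$ within $O(\eta)$ of the polyhedron. The rule and the Lipschitz bound then give $\langle w\rangle\ge-O(\eta)$.

For (T2), there are three cases.

- If $s\ge b(|y|)$, then $\pi(\mathit{one}_g)\ge1-O(\eta)$.
- If $q\le2^{-Ks-H}$, then $2\pi(\mathit{alarm}_*)\ge1$ by (9).
- Otherwise, $q>2^{-Kb(|y|)-H}$. With an accurate estimate, the policy allows at least $2^H/q$ timer tosses, so $\pi(\mathit{quit})=O(\eta)$.

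In each case, $\langle w\rangle\ge-O(\eta)$. ∎

**Lemma 6.** *In a proper MDP, every policy has $\alpha=0$.*

*Proof.* After heads at a variable coin, every mode proceeds to a later variable coin, or towards a terminal, or from a coin of $y$ to the waiting loop. From that loop, the next variable coin can only be a coin of $s$, and these come last.

Consequently, as long as variable coins and fixed coins show heads, the variable coins visited strictly increase in our order. At most $2d$ of them and one fixed coin are tossed in this way. So from any history ending at a variable coin, the probability of at most $2d$ further such visits is bounded below by a positive constant depending only on the MDP. Infinitely many visits therefore have probability zero. ∎

**Lemma 7.** *If one policy achieves at least $\frac12-\delta$ in every proper MDP, then $S_e$ has a weak $O(\delta+\eta)$-solution.*

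*Proof.* Apply (10) and Lemma 6, first with all $\theta_j=0$, and then with a single $\theta_j=1$. In every proper MDP we obtain

$$\rho\le2\delta,\qquad\langle w_j\rangle\ge-2J\delta\quad\text{for all }j.\tag{11}$$

We first bound the probability of switching. Let $M$ be proper with all tripwires disarmed. Obtain $M_\nu$ by making the tripwires of $\nu$ kill with probability one. The two processes agree up to the first visit to such a tripwire. Hence

$$\Pr\nolimits_{M_\nu}[\mathit{kill}_\nu]=\frac1n+\Pr\nolimits_M[\text{start in another mode and visit a tripwire of }\nu].$$

By (T3) and (11), the last probability is at most $2J\delta$. Summing over $\nu$, runs in $M$ switch with probability $O(\delta)$.

From now on, disarm all tripwires and encode $z\in\mathbb R^d$ by $p_i^\pm=\min(1,2^{\pm Kz_i})$. Let $\pi_0(t)$ be $n$ times the probability of reaching $t$ without switching. Then $\pi_0(t)\in[0,1]$ and $\pi(t)=\pi_0(t)+O(\delta)$.

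A run that reaches $\mathit{one}_i$ without switching tosses only coins of block $i$. We may therefore define

$$f_i(z^{(i)})=\pi_0(\mathit{one}_i).$$

This is a countable sum of non-negative continuous functions, one for each finite path, and so is Borel. If $z$ lies in the polyhedron of a rule, (8) gives $\pi_0(\mathit{alarm})\le2^{-H}$ for each race of that rule. Now (T1) and (11) give

$$c_0+\sum_ic_if_i(z^{(i)})\ge-O(\delta+\eta).$$

Finally, $\pi_0(\mathit{quit})$ depends only on $y$ and $q$. Call it $h(y,q)$. As a sum over finite paths, it is lower semicontinuous in $q$. If $q=0$, a run of the waiting mode almost surely switches, quits, or stays in the loop forever. The MDP is still proper, so (11) and the switching bound give $h(y,0)\ge1-O(\delta)$.

For $s\ge0$, take $q=2^{-Ks}$. By (9), (T2) and (11),

$$g(y,s)\ge h(y,2^{-Ks})-O(\delta+\eta).$$

Letting $s\to\infty$ proves the limit condition. We have obtained a weak $O(\delta+\eta)$-solution of the normal form, and hence of $S_e$. ∎

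*Proof of Theorem 1.* Choose a rational $\delta>0$ so that the error in Lemma 7 is at most $1/100$ whenever $\eta\le\delta$. Then choose $H$ and $K$ so that $\eta\le\delta$ and the loss in Lemma 5 is at most $\delta/2$. These choices do not depend on $e$, which affects only the fixed coins.

Lemma 5 proves the first claim. If $e\notin\mathcal I$, Lemmas 4 and 7 show that

$$\text{for every }\sigma\text{, some proper }M\in\mathfrak M_e\text{ has }\Pr\nolimits^\sigma_M[\mathsf{Resp}]<\tfrac12-\delta.\tag{12}$$

This proves the second. ∎

## V. Consequences

The constant $\delta$ is very small. We now enlarge the gap by repetition. Some care is needed, since the controller can react to earlier rounds while the environment cannot.

**Theorem 2.** *For every $0<\varepsilon<1/2$, there are an LTL formula $\varphi_\varepsilon$ and a computable sequence of labelled BMDP $\mathfrak N_e$, whose intervals are points or $[0,1]$, such that:*

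1. *if $e\in\mathcal I$, some policy guarantees $1-\varepsilon$ for $\varphi_\varepsilon$;*
2. *if $e\notin\mathcal I$, then $\operatorname{val}(\mathfrak N_e,\varphi_\varepsilon)\le\varepsilon$.*

*Proof.* Choose $\ell$ with $\exp(-\ell\delta^2/8)\le\varepsilon/2$. Take $\ell$ disjoint copies of $\mathfrak M_e$, called *rounds*. Give their sinks a new label *end* and let them lead to the next round, or to an idle sink after the last round. A round is *won* if it ends and its last *req* or *grant* label is *grant*.

Let $\varphi_\varepsilon$ state that one of the following holds:

- all rounds end, and more than $(\frac12-\frac{3\delta}4)\ell$ are won;
- fewer than $\ell$ rounds end, and *grant* occurs infinitely often.

For fixed $\ell$, this is first-order definable and hence expressible in LTL [18].

If $e\in\mathcal I$, use the policy of Lemma 5 afresh in each round. In any consistent MDP, we may sample the $\ell$ runs independently in advance. Each satisfies $\mathsf{Resp}$ with probability at least $\frac12-\frac\delta2$. By Hoeffding's inequality, more than $(\frac12-\frac{3\delta}4)\ell$ do so with probability at least $1-\varepsilon$. If all of them end, the first alternative then holds. Otherwise the second holds almost surely, because $\rho=0$.

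Now let $e\notin\mathcal I$ and fix a policy. We construct independent, finitely supported distributions $\mu_1,\dots,\mu_\ell$ on proper MDP, one for each round.

Given $\mu_1,\dots,\mu_{i-1}$, choose a finite set $\mathcal H_i$ of histories at the start of round $i$ such that the other such histories have total probability at most $\varepsilon/(2\ell)$. Each history in $\mathcal H_i$ induces a policy on $\mathfrak M_e$. Any mixture of these policies is again a policy, since the posterior weights after a history do not depend on the transition probabilities.

By (12), each mixture achieves less than $\frac12-\delta$ in some proper MDP. By compactness of the simplex of mixtures, finitely many such MDP suffice. The minimax theorem for matrix games then gives a distribution $\mu_i$ on them that holds every induced policy to at most $\frac12-\delta$.

Draw the rounds from these distributions. Let $Y_i$ indicate that round $i$ starts with a history in $\mathcal H_i$ and is won. Its conditional expectation given the earlier play is at most $\frac12-\delta$. By the Azuma–Hoeffding inequality,

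$$\Pr\Big[\sum_iY_i>\big(\tfrac12-\tfrac{3\delta}4\big)\ell\Big]\le\varepsilon/2.$$

The omitted histories contribute at most another $\varepsilon/2$. The second alternative has probability zero by Lemma 6. So the average probability of $\varphi_\varepsilon$ is at most $\varepsilon$, and the same bound holds in some consistent MDP. ∎

**Corollary 1.** *Fix $0<\varepsilon<1/2$ and the formula $\varphi_\varepsilon$.*

1. *No $\Pi^1_1$ set of BMDP contains all those in which some policy guarantees $1-\varepsilon$, and none with lower bound at most $\varepsilon$.*
2. *In some BMDP, a policy guarantees $1-\varepsilon$, but no hyperarithmetical policy guarantees more than $\varepsilon$.*

*Both statements also hold for $\mathsf{Resp}$, with $\frac12-\frac\delta2$ and $\frac12-\delta$ in place of $1-\varepsilon$ and $\varepsilon$.*

*Proof.* By Theorem 2, a set as in the first statement would make $\mathcal I$ a $\Pi^1_1$ set.

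The probability of an ω-regular property is an iterated limit of finite-horizon probabilities. Hence "$\Pr^\sigma_M[\varphi_\varepsilon]\ge p$" is arithmetical in $\sigma$ and $M$, and "$\sigma$ guarantees some rational $p>\varepsilon$" is $\Pi^1_1$. Here we may take $\varepsilon$ rational, by constructing $\varphi_\varepsilon$ for a smaller rational number if necessary. By Kleene's theorem, the set of BMDP with a hyperarithmetical policy of this kind is $\Pi^1_1$. It contains no BMDP with lower bound at most $\varepsilon$. The first statement therefore implies the second.

For $\mathsf{Resp}$, use Theorem 1 instead. ∎

**Remark 1.** Suppose that an algorithm produced, for every BMDP, a sequence converging to the lower bound for $\mathsf{Resp}$, at no specified rate. The inputs whose limit exceeds $\frac12-\frac{3\delta}4$ would form an arithmetical set, contradicting Corollary 1. Likewise, every sound system of finite certificates for exceeding a threshold is incomplete, even if checking a certificate may use an oracle for true arithmetic.

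## VI. Conclusion

We have shown that the two interpretations of a labelled BMDP lead to very different control problems. The adversarial lower bound is the value of a finite stochastic game [1]. The uncertain lower bound is $\Sigma^1_1$-hard to approximate already for the response property, and approaching it can require controllers that are not hyperarithmetical.

Two questions remain. First, we prove no matching upper bound: the definition only shows that exceeding a rational threshold is a $\Sigma^1_2$ property. Second, the reduction uses probabilities that are arbitrarily small or zero, so it does not apply when every possible transition has a positive lower bound.
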